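# Optimal control of the membrane equation with cheap distributed controls and vanishing viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonlinear membrane equation is studied with viscosity $\mu\ge0$, an unconstrained $L^2$ control acting on the whole domain, and a small control weight $R$. For the velocity observation, let the dimension be at most three, and let the data be smooth, of arbitrary size, and in need of no control near the boundary. We prove that the problem without viscosity has exactly one optimal pair among all BV solutions, that its state is a classical solution, and that all viscous optimal controls converge to its control at the rate $O(\mu)$. For the displacement observation, in any dimension, we consider stationary targets whose stationary optimum is smooth, compactly supported and not flat. Over long times, optimal motions starting at this optimum stay near it if $\mu\gg R$ and keep vibrating if $\mu\ll R$.

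**Key words:** Optimal control; Membrane equation; Quasilinear hyperbolic equation; Vanishing viscosity; Turnpike property

## 1 Introduction

The height $y$ of a membrane whose potential energy is its area obeys

$$\frac{\partial^2y}{\partial t^2}-\operatorname{div}\Big(\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}\Big)=f+v,\tag{1.1}$$

where $f$ is a load and $v$ is a control. Even small smooth solutions of (1.1) can break down in finite time (Klainerman and Majda [16]). The global constructions of Fujiwara and Takakuwa [10] and Kikuchi [15] give varifold solutions, which are shown to be BV solutions under an additional hypothesis of energy conservation. Hwang and Nakagiri [12] therefore posed their control problems for the viscous equation

$$\frac{\partial^2y}{\partial t^2}-\operatorname{div}\Big(\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}\Big)-\mu\Delta\frac{\partial y}{\partial t}=f+v\tag{1.2}$$

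of Kobayashi, Pecher and Shibata [17]. Assuming that an optimal control exists, they derived necessary conditions for the displacement and velocity observations. Their estimates degenerate as $\mu\to0$. This leaves open whether the control problem for (1.1) has a solution, and whether the problem for (1.2) approximates it.

Optimal control in the presence of shocks has been studied for one-dimensional conservation laws by Bressan and Marson [4] and Ulbrich [23], and its viscous approximation for the Burgers equation by Castro, Palacios and Zuazua [5]. For quasilinear waves in several dimensions, works such as [12] and Clason, Kaltenbacher and Veljović [6] keep the strong damping fixed. We know of no earlier theorem giving existence, uniqueness and viscous approximation of optimal controls for an undamped multidimensional quasilinear wave equation with an $L^2$ cost.

Our main result, Theorem 3.1, gives all three for the velocity cost

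$$J=\int_0^T\!\!\int_\Omega\Big(\Big|\frac{\partial y}{\partial t}-z_d\Big|^2+R|v|^2\Big)dxdt.\tag{1.3}$$

We assume that $n\le3$, that the data are smooth, that the desired motion needs no control near the boundary, and that $R$ is small in terms of the data and $T$. The data and $T$ may be arbitrarily large. Then (1.3) has a unique minimizer among all BV solutions of (1.1), with no entropy condition imposed. Although the cost contains no spatial derivative, the optimal state is of class $C^2$. Every optimal control for (1.2) lies within $O(\mu)$ of the optimal control for (1.1).

Theorem 4.1 shows that viscosity cannot be neglected when only the displacement is observed. For small $R$, consider holding the unloaded membrane for a long time in a smooth, compactly supported, nonflat shape that solves the stationary control problem. Keeping it still is optimal up to a bounded error if $\mu\ge C_*R$. If $\mu\le c_*R$, making it vibrate is strictly better, so the turnpike property fails. This contrasts with the linear theory of Porretta and Zuazua [21]. It also contrasts with Pighin's theorem [20] that, for semilinear heat equations controlled everywhere, the mean optimal cost tends to the stationary one. See Trélat and Zuazua [22] for a survey and a finite-dimensional counterexample.

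The regularity in Theorem 3.1 has the following source. Along an extremal with control $u$, the functions $y_t-z_d\pm\sqrt R\,u$ satisfy wave equations with friction $R^{-1/2}$, one damped backward and the other forward in time. This lets us solve the optimality system without loss of derivatives. Global optimality then follows from a virial inequality, which bounds the nonlinear remainder by the observed velocity.

Several ingredients are borrowed. Minimization over state and control pairs, and expansions for cheap controls, go back to Lions [18, 19]. Deducing global optimality from a bound on the multiplier appears in Ahmad Ali, Deckelnick and Hinze [1] and, for weak solutions of the Euler equations, in Brenier [3]. The relative energy is that of Dafermos [7]. Testing a stationary optimum by sinusoidal variations is due to Bittanti, Fronza and Guardabassi [2].

## 2 Preliminaries

Let $\Omega\subset\mathbf R^n$ be a bounded domain with smooth boundary $\Gamma$, and put $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|$ for the norm of $L^2(Q)$. Primes denote time derivatives. For $p,q\in\mathbf R^n$ set

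$$\Phi(p)=\sqrt{1+|p|^2},\qquad G=\nabla\Phi,\qquad A=D^2\Phi,$$

$$\Phi(p|q)=\Phi(p)-\Phi(q)-G(q)\cdot(p-q),\qquad G(p|q)=G(p)-G(q)-A(q)(p-q).$$

The eigenvalues of $A$ are $\Phi^{-3}$ and, with multiplicity $n-1$, $\Phi^{-1}$. The state equation is

$$\begin{cases}y''-\operatorname{div}G(\nabla y)-\mu\Delta y'=f+v&\text{in }Q,\\ y=0&\text{on }\Sigma,\\ y(0)=y_0,\quad y'(0)=y_1&\text{in }\Omega.\end{cases}\tag{2.1}$$

**Lemma 2.1** *Both $|G(p)-G(q)|^2$ and $\Phi(p|q)$ are at most $(G(p)-G(q))\cdot(p-q)$. For $q$ in a bounded set and all $p$, we have $|G(p|q)|\le C\Phi(p|q)$.*

*Proof.* The first assertion follows from $0\le A\le I$. Since $A$ and $DA$ are bounded, $|G(p|q)|\le C\min(|p-q|^2,|p-q|)$. This minimum is at most $C\Phi(p|q)$, by local uniform convexity when $|p-q|\le1$ and by convexity along rays from $q$ otherwise. ∎

For $\mu>0$ we use the following result of Hwang and Nakagiri [13]; see also [12, Section 2].

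**Theorem 2.1** *Let $\mu>0$, $y_0\in H_0^1(\Omega)$, $y_1\in L^2(\Omega)$ and $f,v\in L^2(Q)$. Then (2.1) has a unique weak solution $y(v)$ in $W(0,T)=H^1(0,T;H^1_0)\cap H^2(0,T;H^{-1})$. Bounded sets of controls give bounded sets of solutions.*

**Lemma 2.2** *Let $\mu>0$. If $v_k\rightharpoonup v$ in $L^2(Q)$, then $y(v_k)\to y(v)$ in $H^1(0,T;H_0^1)$.*

*Proof.* The difference $z_k=y(v_k)-y(v)$ satisfies

$$|z_k'(t)|^2+\mu\int_0^t|\nabla z_k'|^2ds\le\frac1\mu\int_0^t|\nabla z_k|^2ds+2\int_0^t(v_k-v,z_k')ds.$$

By the Aubin–Lions lemma $\{z_k'\}$ is precompact in $L^2(Q)$, so the last integral tends to zero uniformly in $t$. Now use $|\nabla z_k(t)|^2\le T\int_0^t|\nabla z_k'|^2ds$ and Gronwall's inequality. ∎

By the direct method, every viscous problem considered below therefore has an optimal control.

For $\mu=0$ we allow the membrane to tear and to detach from its boundary. Let $y\in H^1(0,T;L^2(\Omega))$ with $y(0)=y_0$, extended by zero outside $\Omega$. Suppose its spatial gradient is a finite measure on $(0,T)\times\overline\Omega$, with Lebesgue decomposition $Dy=\nabla y\,dxdt+D^sy$. We call $y$ a *BV solution* of (2.1) if two conditions hold. First,

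$$\int_0^T\{-(y',\varphi')+(G(\nabla y),\nabla\varphi)\}dt=\int_0^T(f+v,\varphi)dt+(y_1,\varphi(0))\tag{2.2}$$

for all $\varphi\in C^1(\overline Q)$ vanishing on $\Sigma$ and at $t=T$. Second,

$$\int_0^T\{-(y',(\chi y)')+\chi(G(\nabla y),\nabla y)\}dt+\int\chi\,d|D^sy|\le\int_0^T\chi(f+v,y)dt+\chi(0)(y_1,y_0)\tag{2.3}$$

for all nonnegative $\chi\in H^1(0,T)$ with $\chi(T)=0$.

These are the variations, in the directions $\varphi$ and $\chi y$, of the inclusion $y''+\partial\mathcal A(y)\ni f+v$, where $\mathcal A$ is the relaxed area (cf. [15]). If $y\in L^1(0,T;W_0^{1,1})$, then (2.3) follows from (2.2) by density, since $G$ is bounded.

Finally we recall some linear theory. Let

$$X^k=\{w:\partial_t^jw\in L^\infty(0,T;H^{k-j}(\Omega)),\ 0\le j\le k\},$$

with its natural norm $\|\cdot\|_k$. Let $X_0^k$ be the subspace of functions vanishing on $\Sigma$. For $n\le3$, the spaces $X^2$ and $X^3$ are algebras, and $X^{k+2}$ embeds compactly in $C^k(\overline Q)$.

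Let $a\in W^{1,\infty}(Q)$ be a symmetric, uniformly positive definite matrix, and put $E(w)=|w'|+|\nabla w|$. If $w\in X_0^1$ and $w''-\operatorname{div}(a\nabla w)=F\in L^2(Q)$, then (Dautray and Lions [9])

$$E(w)(t)\le C\Big(E(w)(s)+\Big|\int_s^t|F|\,d\tau\Big|\Big),\qquad s,t\in[0,T].\tag{2.4}$$

**Theorem 2.2** *Let $n\le3$, and suppose in addition that $a\in X^3$. Let $\kappa\in\mathbf R$ and $c\in C^\infty(\overline Q)^n$.*

(i) *If $F_1\in X^3$ and $F_1(0)=F_1'(0)=0$ on $\Gamma$, then*
$$w''+\kappa w'-a:D^2w-c\cdot\nabla w=F_1,\qquad w(0)=w'(0)=0,$$
*has a unique solution in $X_0^4$, and $\|w\|_4\le C\|F_1\|_3$.*

(ii) *If $F_2\in X^2$, $F_2(T)=0$ on $\Gamma$ and $w_1\in H^2\cap H_0^1$, then*
$$w''+\kappa w'-\operatorname{div}(a\nabla w)=F_2,\qquad w(T)=0,\quad w'(T)=w_1,$$
*has a unique solution in $X_0^3$, and $\|w\|_3\le C(\|F_2\|_2+\|w_1\|_{H^2})$.*

*The constants are locally uniform in $\kappa$.*

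This is the standard regularity theorem for the mixed problem; see Ikawa [14] and Dafermos and Hrusa [8]. The stated boundary conditions are its compatibility conditions, and they do not involve $a$. The estimates, obtained by differentiation in $t$ and elliptic regularity, depend on $a$ only through $\|a\|_3$ and its ellipticity. The case $a\in X^3$ thus follows from the smooth case by approximation.

## 3 Case of velocity observations

We minimize

$$J(y,v)=\|y'-z_d\|^2+R\|v\|^2\tag{3.1}$$

over all $v\in L^2(Q)$ and all corresponding solutions $y$ of (2.1). The desired motion, the force needed to sustain it, and the initial mismatch are

$$y_d(t)=y_0+\int_0^tz_d\,ds,\qquad u_d=y_d''-\operatorname{div}G(\nabla y_d)-f,\qquad e_*=y_1-z_d(0).$$

We assume the following.

**(A)** $n\le3$, $y_0,y_1\in C^\infty(\overline\Omega)$, $f,z_d\in C^\infty(\overline Q)$, and $y_d=0$ on $\Sigma$. The functions $u_d$ and $e_*$ vanish for $x$ outside a compact set $K\subset\Omega$.

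For example, when $n\le3$, all smooth data with compact spatial support satisfy (A). For $\mu=0$ the formal optimality system is

$$\begin{cases}y''-\operatorname{div}G(\nabla y)=f+u&\text{in }Q,\\ R\big(u''-\operatorname{div}(A(\nabla y)\nabla u)\big)=y''-z_d'&\text{in }Q,\\ y=u=0&\text{on }\Sigma,\\ y(0)=y_0,\quad y'(0)=y_1,\\ u(T)=0,\quad Ru'(T)=y'(T)-z_d(T).\end{cases}\tag{3.2}$$

Integrating the second equation over $(t,T)$ gives the adjoint equation [12, (3.42)] with $\mu=0$ and $p=Ru$.

**Theorem 3.1** *Assume* (A). *There are $R_0,C>0$, depending only on $\Omega$, $T$ and the data, such that the following holds for $0<R\le R_0$.*

(i) *The system (3.2) has a solution $(\bar y,\bar u)\in X_0^4\times X_0^3$. In particular, $\bar y\in C^2(\overline Q)$.*

(ii) *Let $\mu=0$. For every $v\in L^2(Q)$ and every BV solution $y$ of (2.1),*
$$J(y,v)\ge J(\bar y,\bar u)+\tfrac12\big(\|y'-\bar y'\|^2+R\|v-\bar u\|^2\big).$$
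*Hence $(\bar y,\bar u)$ is the unique optimal pair.*

(iii) *For every $\mu>0$, every optimal pair $(y_\mu,u_\mu)$ satisfies*
$$\|u_\mu-\bar u\|\le C\mu,\qquad\sup_t\Big(|y_\mu'-\bar y'|^2+\int_\Omega\Phi(\nabla y_\mu|\nabla\bar y)dx\Big)\le C\mu^2,$$
$$\Big|J(y_\mu,u_\mu)-J(\bar y,\bar u)-2R\mu\int_0^T(\nabla\bar u,\nabla\bar y')dt\Big|\le CR\mu^2.$$

Throughout the proof, $\delta=\sqrt R$ is small, constants are independent of $\delta$, and

$$\ell(t)=1+\delta^{-1}e^{-t/\delta}.$$

Note that $\delta\ell\le2$ and $\int_0^T\ell\,dt\le T+1$.

### 3.1 Approximate solutions

For a smooth function $w$ on $\overline Q$ depending on $\delta$, write $w=\mathcal O(\rho)$ if $w$ vanishes for $x\notin K$ and

$$|(\delta\partial_t)^j\partial_x^\alpha w(t,x)|\le C_{j,\alpha}\,\rho(t)\qquad\text{for all }j,\alpha.$$

**Lemma 3.1** *For every positive integer $N$ there are smooth $y_a,u_a$ satisfying the boundary, initial and terminal conditions of (3.2), such that*

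$$y_a-y_d=\mathcal O(\delta),\qquad y_a'-z_d=\mathcal O(\delta\ell),\qquad u_a=\mathcal O(\ell),\tag{3.3}$$

*and such that both residuals*

$$\rho_1=y_a''-\operatorname{div}G(\nabla y_a)-f-u_a,\qquad\rho_2=u_a''-\operatorname{div}(A(\nabla y_a)\nabla u_a)-\delta^{-2}(y_a''-z_d')$$

*are $\mathcal O(\delta^{2N})$.*

*Proof.* Put $z=y-y_d$ and $e=z'$, so that $z=\int_0^te\,ds$. Then (3.2) becomes

$$e'=u+g,\qquad\delta^2u'=e+\delta h,\qquad e(0)=e_*,\qquad u(T)=0,\tag{3.4}$$

where

$$g=\operatorname{div}\big(G(\nabla y_d+\nabla z)-G(\nabla y_d)\big)-u_d,\qquad h=-\delta\int_t^T\operatorname{div}\big(A(\nabla y_d+\nabla z)\nabla u\big)ds.\tag{3.5}$$

First regard $g,h$ as given. The functions $r_\pm=e\pm\delta u$ satisfy

$$r_\pm'=\pm\delta^{-1}r_\pm+g\pm h,\qquad r_+(0)+r_-(0)=2e_*,\qquad r_+(T)=r_-(T).$$

Integrating $r_-$ forward and $r_+$ backward shows that (3.4) is uniquely solvable. If $e_*$ is replaced by zero and $g,h=\mathcal O(\delta^k)$, it also gives

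$$u=\mathcal O(\delta^k),\qquad e=\mathcal O(\delta^{k+1}),\tag{3.6}$$

where the time derivatives are estimated from the equations.

Let $(e_0,u_0)$ solve (3.4) with $g=h=0$. Thus

$$e_0=e_*\frac{\cosh((T-t)/\delta)}{\cosh(T/\delta)}=\mathcal O(\delta\ell),\qquad u_0=e_0'=\mathcal O(\ell).$$

Given $(e_k,u_k)$, define $g_k,h_k$ by (3.5), and let $(e_{k+1},u_{k+1})$ solve (3.4) with these sources. We have $g_0,h_0=\mathcal O(1)$. Applying (3.6) and (3.5) alternately gives

$$u_{k+1}-u_k=\mathcal O(\delta^k),\qquad e_{k+1}-e_k,\ \ g_{k+1}-g_k,\ \ h_{k+1}-h_k=\mathcal O(\delta^{k+1}).$$

Hence every iterate satisfies (3.3). The iterate of index $k+1$ satisfies the terminal conditions because $h_k(T)=0$. Its residuals are $g_k-g_{k+1}$ and $\delta^{-1}(h_k-h_{k+1})'$. It suffices to take $k=2N+1$. ∎

### 3.2 The linearized optimality system

Put $a_0=A(\nabla y_a)$ and $b=DA(\nabla y_a)[\nabla u_a]$, so that $b=\mathcal O(\ell)$. Let $a$ be any symmetric matrix with $\|a-a_0\|_3\le\delta$. By (3.3), $a$ is uniformly positive definite and

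$$\|a\|_{W^{1,\infty}(Q)}+\sup_t\big(\|a\|_{H^3}+\|a'\|_{H^2}\big)\le C,\qquad\|a\|_3\le C\delta^{-2}.\tag{3.7}$$

Set

$$Lw=-\operatorname{div}(a\nabla w),\qquad\tilde Lw=-a:D^2w-\operatorname{div}a_0\cdot\nabla w.$$

We need the following system for $\theta=0$. The parameter $\theta\in[0,1]$ deforms it into a triangular system.

$$\begin{cases}\zeta''+\tilde L\zeta+\theta\delta^{-1}\zeta'=\eta+F_1,\\ \eta''+L\eta-\theta\delta^{-1}\eta'=(1-\theta^2)\big(\delta^{-2}\zeta''+\operatorname{div}(b\nabla\zeta)\big)+F_2,\\ \zeta(0)=\zeta'(0)=0,\quad\eta(T)=0,\quad\eta'(T)=(1-\theta^2)\delta^{-2}\zeta'(T).\end{cases}\tag{3.8}$$

**Lemma 3.2** *There is an integer $M$, independent of $N$, with the following property. For small $\delta$, all $\theta\in[0,1]$ and all $F_1,F_2$ as in Theorem 2.2, the system (3.8) has a unique solution in $X_0^4\times X_0^3$, and*

$$\|\zeta\|_4+\delta\|\eta\|_3\le C\delta^{-M}\big(\|F_1\|_3+\|F_2\|_2\big).\tag{3.9}$$

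*The constant $C$ and the threshold for $\delta$ do not depend on $a$ or $\theta$.*

*Proof.* We first prove (3.9) for a given solution. Denote its left side by $\mathcal N$, and put $\mathcal F=\|F_1\|_3+\|F_2\|_2$.

*Step 1. An $L^2$ estimate.* Let $S=\|\eta\|+\delta^{-1}\|\zeta'\|$ and $r=(L-\tilde L)\zeta$. Then $|r|\le C|\nabla\zeta|$. The energy identity for the first equation and Gronwall's inequality give

$$\sup_t|\nabla\zeta|^2+\theta\delta^{-1}\|\zeta'\|^2\le C(\|\eta\|+\mathcal F)\|\zeta'\|.$$

Consequently

$$\sup_t|\nabla\zeta|\le C\sqrt\delta\,(S+\mathcal F),\qquad\theta\delta^{-1}\|\zeta'\|\le C(\|\eta\|+\mathcal F).\tag{3.10}$$

Multiply the first equation by $\eta$ and the second by $\zeta$, integrate, and subtract. The terms at $t=T$ cancel, leaving

$$\|\eta\|^2+(1-\theta^2)\delta^{-2}\|\zeta'\|^2=\int_0^T\big\{(F_2,\zeta)-(F_1+r,\eta)-(1-\theta^2)(b\nabla\zeta,\nabla\zeta)\big\}dt.$$

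Since $\int_0^T\|b\|_{L^\infty}dt\le C$, this and (3.10) imply $S^2\le C\mathcal F(S+\mathcal F)+C\sqrt\delta(S+\mathcal F)^2$. Thus

$$\|\zeta\|+\|\eta\|\le C\mathcal F.\tag{3.11}$$

*Step 2. Terms of lower order.* Interpolation in $x$ and then in $t$ gives an absolute exponent $M_0$ such that

$$\sup_t\|\partial_t^jw\|_{H^s}\le\varepsilon\|w\|_k+C\varepsilon^{-M_0}\|w\|$$

for $k=3,4$, $s\ge0$, $j+s\le k-\frac14$ and $0<\varepsilon\le1$. Call a term *of lower order* if it is bounded by $C\delta^{-4}$ times such norms of $\zeta$ (with $k=4$) or of $\eta$ (with $k=3$), or by $C\delta^{-4}\mathcal F$. Take $\varepsilon=\delta^6$ and use (3.11). Every term of lower order is then at most $C\mathcal E$, where

$$\mathcal E=\delta\mathcal N+\delta^{-M}\mathcal F$$

and $M$ is an absolute integer. It suffices to show $\mathcal N\le C\mathcal E$.

*Step 3. Reduction to time derivatives.* Put $Z=\zeta'''$ and $Y=\delta\eta''$. Apply elliptic regularity to the first equation and its first two time derivatives, and to the second equation and its first time derivative. The elliptic constants are uniform by (3.7), and all commutators are of lower order. We obtain

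$$\|\zeta''\|_{H^2}+\|\zeta'\|_{H^3}\le CE(Z)+C\mathcal E,\qquad\|\zeta\|_{H^4}\le C\|\zeta''\|_{H^2}+C\mathcal E,$$

$$\delta\|\eta'\|_{H^2}+\delta\|\eta\|_{H^3}\le CE(Y)+C\mathcal E.$$

Therefore

$$\mathcal N\le C\sup_t\big(E(Z)+E(Y)\big)+C\mathcal E.\tag{3.12}$$

*Step 4. Two damped waves.* Differentiating the two equations three times and twice, respectively, gives

$$\begin{aligned}Z''+LZ&=\delta^{-1}(-\theta Z'+Y')+f_1,\\ Y''+LY&=\delta^{-1}\big((1-\theta^2)Z'+\theta Y'\big)+f_2.\end{aligned}\tag{3.13}$$

The terms of highest order in $f_1,f_2$ are multiples of

$$a':D^2\zeta'',\qquad(L-\tilde L)Z,\qquad\delta\operatorname{div}(a'\nabla\eta'),\qquad\delta b:D^2\zeta''.$$

Their $L^2(\Omega)$ norms are at most $C\mathcal N$, by (3.7) and $\delta\ell\le2$. All other terms are of lower order. For those containing the rough derivatives of $a$, this follows from

$$|a'':D^2\zeta'|\le C\|a''\|_{H^1}\|\zeta'\|_{H^{5/2}},\qquad|a''':D^2\zeta|\le C|a'''|\,\|\zeta\|_{H^{15/4}},$$

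$$|\operatorname{div}(a''\nabla\eta)|\le C\|a''\|_{H^1}\|\eta\|_{H^{11/4}}.$$

Thus $\delta\sup_t(|f_1|+|f_2|)\le C\mathcal E$.

For every $\theta$, the functions $q_\pm=(1\mp\theta)Z\pm Y$ diagonalize (3.13):

$$q_\pm''+Lq_\pm\mp\delta^{-1}q_\pm'=(1\mp\theta)f_1\pm f_2.$$

Apply (2.4) forward to $e^{t/(2\delta)}q_-$ and backward to $e^{(T-t)/(2\delta)}q_+$. This produces the additional terms $C\delta^{-1}\sup_t|q_\pm|$, which are of lower order. Hence

$$\begin{aligned}E(q_-)(t)&\le Ce^{-t/(2\delta)}E(q_-)(0)+C\mathcal E,\\ E(q_+)(t)&\le Ce^{-(T-t)/(2\delta)}E(q_+)(T)+C\mathcal E.\end{aligned}\tag{3.14}$$

We now use the end conditions. With $\phi=\eta+F_1$, the first equation gives

$$Z(0)=\phi'(0)-\theta\delta^{-1}\phi(0),\qquad Z'(0)=\phi''(0)-\tilde L\phi(0)-\theta\delta^{-1}Z(0).$$

So $E(Z)(0)\le C\delta^{-2}(\|\eta\|_2+\mathcal F)$. Likewise, the second equation and the terminal conditions give $E(Y)(T)\le C\delta^{-3}(\|\zeta\|_3+\mathcal F)$. Both quantities are of lower order.

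Since $q_-=2Z-q_+$, the second line of (3.14) yields

$$E(q_-)(0)\le Ce^{-T/(2\delta)}\mathcal N+C\mathcal E\le C\mathcal E.$$

The first line then gives $\sup_tE(q_-)\le C\mathcal E$. Next, $(1+\theta)q_+=(1-\theta)q_-+2Y$ gives $E(q_+)(T)\le C\mathcal E$, and so $\sup_tE(q_+)\le C\mathcal E$. By (3.12), $\mathcal N\le C\mathcal E$. This proves (3.9) and uniqueness.

*Step 5. Existence.* Fix $\delta$ and $a$. Given $\eta\in X_0^3$, solve the first equation for $\zeta\in X_0^4$, and then solve the second for a new function in $X_0^3$. Theorem 2.2 applies, because $\eta,\eta',\zeta',\zeta''$ vanish on $\Sigma$ and $b$ vanishes near $\Sigma$. This defines an affine map of $X_0^3$ whose fixed points solve (3.8).

Let $\mathcal K_\theta$ be its linear part. By Theorem 2.2 it is norm continuous in $\theta$, and $\mathcal K_1=0$. If $\phi=(I-\mathcal K_\theta)\eta$, then $\eta-\phi$ is the second component of a solution of (3.8) with $F_1=\phi$ and $F_2=0$. Hence (3.9) gives $\|\eta\|_3\le C_\delta\|\phi\|_3$, uniformly in $\theta$. By the method of continuity, $I-\mathcal K_\theta$ is invertible for all $\theta\in[0,1]$. ∎

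### 3.3 Solution of the optimality system

*Proof of Theorem 3.1* (i). Take $N=M+5$, and seek $\bar y=y_a+\zeta$, $\bar u=u_a+\eta$. Put

$$\Theta(\zeta)=A(\nabla y_a+\nabla\zeta)-a_0-DA(\nabla y_a)[\nabla\zeta].$$

By the symmetry of $D^3\Phi$, the system (3.2) is exactly (3.8) with $\theta=0$ and

$$a=A(\nabla y_a+\nabla\zeta),\qquad F_1=\Theta(\zeta):D^2y_a-\rho_1,\qquad F_2=\operatorname{div}(\Theta(\zeta)\nabla u_a)-\rho_2.\tag{3.15}$$

Let

$$\mathcal B=\{\zeta\in X_0^4:\ \zeta(0)=\zeta'(0)=0,\ \|\zeta\|_4\le\delta^N\}.$$

For $\hat\zeta\in\mathcal B$, form (3.15) with $\hat\zeta$ in place of $\zeta$. The matrix $\Theta(\hat\zeta)$ vanishes to second order in $\nabla\hat\zeta$. Hence (3.3) and the product rules in $X^3$ give

$$\|a-a_0\|_3\le C\delta^{N-3}\le\delta,\qquad\|F_1\|_3+\|F_2\|_2\le C\delta^{2N-3}.$$

The compatibility conditions hold: $\Theta(\hat\zeta)$ and its time derivative vanish at $t=0$, and $u_a,\rho_1,\rho_2$ vanish near $\Sigma$. Lemma 3.2 gives a solution with

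$$\|\zeta\|_4+\delta\|\eta\|_3\le C\delta^{N+2}\le\delta^N.\tag{3.16}$$

So $\hat\zeta\mapsto\zeta$ maps $\mathcal B$ into itself. The set $\mathcal B$ is convex and compact in $C^2(\overline Q)$. The map is continuous in that topology, by (3.16), weak-star compactness and the uniqueness in Lemma 3.2. Schauder's theorem gives a fixed point. ∎

To prove optimality we need the rate at which $\nabla\bar u$ vanishes at $t=T$. Define

$$m(t)=\ell(t)\min\Big\{1,\Big(\frac{T-t}\delta\Big)^{5/8}\Big\}.$$

This function is nonincreasing, belongs to $H^1(0,T)$ and vanishes at $T$. Direct computation gives

$$m\le2\delta^{-1},\qquad\|\sqrt t\,m\|_{L^2(0,T)}\le C,\qquad\|\sqrt t\,m'\|_{L^2(0,T)}\le C\delta^{-1}.\tag{3.17}$$

**Lemma 3.3** *We have $\|\nabla\bar u(t)\|_{L^\infty(\Omega)}\le Cm(t)$ and*

$$\|\nabla\bar y\|_{L^\infty(Q)}+\|\nabla\bar y'\|_{L^\infty(Q)}+\|\Delta\bar y'\|+\sqrt\delta\,\|\Delta\bar u\|\le C.$$

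*Proof.* The second assertion follows from (3.3) and (3.16). Since $u_a=\mathcal O(\ell)$ and $u_a(T)=0$, we also have $\|\nabla u_a(t)\|_{L^\infty}\le Cm(t)$. It remains to show

$$\|\nabla\eta(T-\tau)\|_{L^\infty}\le C\tau^{5/8}.\tag{3.18}$$

Put $F=\eta''+L\eta$ and $\xi=\eta''$. By (3.7), (3.8) and (3.16), the following are bounded:

- $F$ in $X^2$, and $\xi''+L\xi$ in $L^\infty(0,T;L^2)$;
- $\xi(T)=F(T)$ in $H^2\cap H_0^1$;
- $\xi'(T)=F'(T)-\delta^{-2}L\zeta'(T)$ in $H^1$.

Let $\psi$ be the spectral projection of $\xi'(T)$ onto the eigenvalues at most $\tau^{-2}$ of the Dirichlet Laplacian. Since $H^1\subset H^{1/4}=D((-\Delta)^{1/8})$,

$$|\xi'(T)-\psi|+\tau\|\psi\|_{H^1}+\tau^2\|\psi\|_{H^2}\le C\tau^{1/4}.$$

Applying (2.4) to $\xi(t)-\xi(T)+(T-t)\psi$ on $[T-\tau,T]$ gives $\|\xi(T-\tau)-\xi(T)\|_{H^1}\le C\tau^{1/4}$. Now $L\eta=(F-F(T))-(\xi-\xi(T))$, so elliptic regularity gives $\|\eta(T-\tau)\|_{H^3}\le C\tau^{1/4}$. Also $\|\eta(T-\tau)\|_{H^2}\le C\tau$. Agmon's inequality $\|w\|_{L^\infty}^2\le C\|w\|_{H^1}\|w\|_{H^2}$ now yields (3.18). ∎

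### 3.4 Global optimality and the vanishing viscosity limit

*Proof of Theorem 3.1* (ii) *and* (iii). Let $\mu\ge0$, let $v\in L^2(Q)$, and let $y$ be a corresponding solution. If $\mu>0$ then $D^sy=0$, and if $\mu=0$ the terms containing $\mu$ are omitted. Set

$$z=y-\bar y,\qquad w=v-\bar u,\qquad\tilde w=w+\mu\Delta\bar y',\qquad\nu=\Phi(\nabla y|\nabla\bar y)\,dxdt+|D^sy|.$$

Then $z$ has zero initial data and satisfies, in the weak sense,

$$z''-\operatorname{div}\big(G(\nabla y)-G(\nabla\bar y)\big)-\mu\Delta z'=\tilde w.\tag{3.19}$$

We shall use the formula $\int_Qz\operatorname{div}U\,dxdt=-\int U\cdot dDz$. By smoothing $U$, it holds for all vector fields $U\in C(\overline Q)\cap H^1(Q)$.

Multiplying the adjoint equation in (3.2) by $z$ gives

$$\int_0^T(R\bar u'-\bar y'+z_d,z')dt=R\int A(\nabla\bar y)\nabla\bar u\cdot dDz.$$

Test (3.19) with $\bar u$, and insert both identities into the expansion of (3.1). We find

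$$J(y,v)-J(\bar y,\bar u)=\|z'\|^2+R\|w\|^2+2RI+\mu J_1-2R\mu\int_0^T(z',\Delta\bar u)dt,\tag{3.20}$$

where $J_1=2R\int_0^T(\nabla\bar u,\nabla\bar y')dt$ and

$$I=\int_QG(\nabla y|\nabla\bar y)\cdot\nabla\bar u\,dxdt-\int A(\nabla\bar y)\nabla\bar u\cdot dD^sy.$$

Lemmas 2.1 and 3.3 give $|I|\le C\int m\,d\nu$.

Next we claim the virial inequality

$$\begin{aligned}&\int_0^Tm\big(G(\nabla y)-G(\nabla\bar y),\nabla z\big)dt+\int m\,d|D^sy|-\int m\,G(\nabla\bar y)\cdot dD^sy\\&\qquad\le\int_0^T\big\{m|z'|^2+m'(z',z)+m(\tilde w,z)\big\}dt.\end{aligned}\tag{3.21}$$

For $\mu>0$, test (3.19) with $mz$ and note that

$$\int_0^Tm(\nabla z',\nabla z)dt=-\frac12\int_0^Tm'|\nabla z|^2dt\ge0.$$

For $\mu=0$, take $\chi=m$ in (2.3). Subtract (2.2) with $\varphi=m\bar y$, which is allowed by density. Then subtract the equation of $\bar y$ multiplied by $mz$. This proves (3.21).

Since $\|G(\nabla\bar y)\|_{L^\infty}\le1-c$ with $c>0$, the left side of (3.21) is at least $c\int m\,d\nu$. On the right we use $|z(t)|\le\sqrt t\,\|z'\|$ and (3.17). Thus

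$$R|I|\le C\delta^2\big(\delta^{-1}\|z'\|^2+\|\tilde w\|\|z'\|\big)\le C\delta\big(\|z'\|^2+R\|\tilde w\|^2\big).$$

For small $\delta$, this estimate, (3.20) and Lemma 3.3 imply

$$J(y,v)-J(\bar y,\bar u)-\mu J_1\ge\tfrac12\big(\|z'\|^2+R\|w\|^2\big)-CR\mu^2.\tag{3.22}$$

For $\mu=0$ this is (ii).

For $\mu>0$, the control $\bar u-\mu\Delta\bar y'$ produces the state $\bar y$. Hence

$$J(y_\mu,u_\mu)\le J(\bar y,\bar u)+\mu J_1+R\mu^2\|\Delta\bar y'\|^2.$$

Together with (3.22), this proves the expansion of the optimal cost. It also gives $\|w\|+\delta^{-1}\|z'\|\le C\mu$ for the optimal pair. Finally, testing (3.19) with $z'$ gives

$$\frac d{dt}\Big(\frac12|z'|^2+\int_\Omega\Phi(\nabla y|\nabla\bar y)dx\Big)+\mu|\nabla z'|^2=(\tilde w,z')+\big(G(\nabla y|\nabla\bar y),\nabla\bar y'\big).\tag{3.23}$$

Lemmas 2.1 and 3.3 and Gronwall's inequality give the remaining estimate in (iii). ∎

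**Remark 3.1** Theorem 3.1 concerns optimal pairs. It does not settle the limit $\mu\to0$ in (1.2) for an arbitrary fixed force. We also make no claim for large $R$, or for constrained or localized controls.

## 4 Case of distributive and terminal values observations

Now let $n\ge1$ be arbitrary, $f=0$ and $0<\mu\le1$. Fix $y_s\in C_c^\infty(\Omega)$ with $y_s\not\equiv0$, and put

$$u_s=-\operatorname{div}G(\nabla y_s),\qquad L_s=-\operatorname{div}(A(\nabla y_s)\nabla\,\cdot\,),\qquad z_d=y_s+RL_su_s.$$

The stationary problem is to minimize $|y-z_d|^2+R|v|^2$ over the pairs $(y,v)\in H_0^1\times L^2$ with $-\operatorname{div}G(\nabla y)=v$. The target $z_d$ is the one for which $(y_s,u_s)$ is a critical point. Denote the value there by $j_s$.

For the evolution problem we take $(y_0,y_1)=(y_s,0)$ and

$$J_T(v)=\int_0^T\big\{|y(v)-z_d|^2+\beta|y'(v)|^2+R|v|^2\big\}dt+|y(v;T)-z_d|^2,\qquad\beta\ge0.\tag{4.1}$$

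The case $\beta=0$ is the cost [12, (3.35)]. Let $(y_T,u_T)$ be any optimal pair.

**Theorem 4.1** *There are positive constants $R_1,c_*,C_*,C$, depending only on $\Omega$ and $y_s$, such that for $0<R\le R_1$ the pair $(y_s,u_s)$ is the unique stationary minimizer and the following holds.*

(i) *If $\mu+\beta\ge C_*R$, then for all $T\ge1$,*
$$\int_0^T\big\{|y_T-y_s|^2+R|u_T-u_s|^2\big\}dt+|J_T(u_T)-Tj_s|\le CR.$$

(ii) *If $\mu+\beta\le c_*R$, then $\limsup_{T\to\infty}T^{-1}J_T(u_T)<j_s$, and*
$$\liminf_{T\to\infty}\frac1T\int_0^T|y_T'|^2dt>0,\qquad\liminf_{T\to\infty}\frac1T\int_0^T|y_T-y_s|^2dt>0.$$

The following lemma provides vibrations that reduce the mean force needed to hold the membrane. Put $b_s=DA(\nabla y_s)[\nabla u_s]$. Let $(\lambda_j,\phi_j)$ be the Dirichlet eigenpairs of $L_s$, with $\{\phi_j\}$ orthonormal.

**Lemma 4.1** *There are $\gamma>0$ and $\kappa>1$ such that, for every large $\Lambda$, some $j$ satisfies*

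$$\Lambda\le\lambda_j\le\kappa\Lambda,\qquad(b_s\nabla\phi_j,\nabla\phi_j)\le-\gamma\lambda_j.$$

*Proof.* For small $\sigma$, let $\lambda_j(\sigma)$ be the Dirichlet eigenvalues for the coefficient matrix $A(\nabla y_s)-\sigma b_s$. Weyl's law [11, Section 17.5] states that

$$\lambda_j(\sigma)\sim c_n\big(j/\mathcal V(\sigma)\big)^{2/n}\quad(j\to\infty),\qquad\mathcal V(\sigma)=\int_\Omega\det\big(A(\nabla y_s)-\sigma b_s\big)^{-1/2}dx.$$

The function $\Psi=(\det A)^{-1/2}=\Phi^{(n+2)/2}$ has a positive definite Hessian. Since $y_s$ has compact support, integration by parts gives

$$\begin{aligned}\frac{d\mathcal V}{d\sigma}(0)&=-\int_\Omega D\Psi(\nabla y_s)\cdot\nabla u_s\,dx=-\int_\Omega\operatorname{div}D\Psi(\nabla y_s)\,\operatorname{div}G(\nabla y_s)\,dx\\&=-\int_\Omega\operatorname{tr}\big(D^2\Psi(\nabla y_s)\,D^2y_s\,A(\nabla y_s)\,D^2y_s\big)dx<0.\end{aligned}$$

Fix a small $\sigma>0$ with $\mathcal V(\sigma)<\mathcal V(0)$, and put $d_j=(b_s\nabla\phi_j,\nabla\phi_j)$. By Weyl's law and the minimum principle for sums of eigenvalues, there is $\gamma>0$ such that for large $k$,

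$$(1+2\gamma\sigma)\sum_{j\le k}\lambda_j\le\sum_{j\le k}\lambda_j(\sigma)\le\sum_{j\le k}(\lambda_j-\sigma d_j).$$

Hence $\sum d_j\le-2\gamma\sum\lambda_j$, where both sums run over $\lambda_j\le\kappa\Lambda$. We have $|d_j|\le C\lambda_j$, and the eigenvalues below $\Lambda$ contribute asymptotically the fraction $\kappa^{-1-n/2}$ of $\sum\lambda_j$. For large $\kappa$, some eigenvalue in $[\Lambda,\kappa\Lambda]$ must therefore satisfy $d_j\le-\gamma\lambda_j$. ∎

*Proof of Theorem 4.1.* With $z=y-y_s$ and $w=v-u_s$,

$$|y-z_d|^2+R|v|^2-j_s=|z|^2+R|w|^2+2R\big\{(u_s,w)-(L_su_s,z)\big\}.\tag{4.2}$$

For a stationary pair, the expression in braces equals $(G(\nabla y|\nabla y_s),\nabla u_s)$. By Lemma 2.1 its modulus is at most

$$C\big(G(\nabla y)-G(\nabla y_s),\nabla z\big)=C(w,z).$$

So (4.2) is at least $(1-C\sqrt R)(|z|^2+R|w|^2)$. This proves the assertion about the stationary problem.

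Now let $y=y(v)$. Then $z$ has zero initial data and

$$z''-\operatorname{div}\big(G(\nabla y)-G(\nabla y_s)\big)-\mu\Delta z'=w.\tag{4.3}$$

Let $\chi$ be a fixed smooth nonincreasing function of $t-T$, equal to $1$ for $t\le T-1$ and to $0$ near $T$. Put

$$P^2=\|z\|^2+\beta\|z'\|^2+R\|w\|^2,\qquad V=\int_0^T\chi|z'|^2dt,$$

$$\mathcal D=\int_0^T\chi\big(G(\nabla y)-G(\nabla y_s),\nabla z\big)dt.$$

Integrate (4.2) and test (4.3) with $\chi u_s$. The terms containing $1-\chi$, $\chi'$ or $\chi''$ are linear in $(z,w)$ and supported in $[T-1,T]$. By Lemma 2.1,

$$J_T(v)-Tj_s\ge P^2-C\sqrt R\,P-CR\,\mathcal D.\tag{4.4}$$

Testing (4.3) with $\chi z$, and with $\chi z'$ as in (3.23), and using $\chi'\le0$, we get

$$\mathcal D\le V+C\|z\|^2+\|w\|\|z\|,\qquad\mu\int_0^T\chi|\nabla z'|^2dt\le\|w\|V^{1/2}.\tag{4.5}$$

Let $\Pi$ be the spectral projection of the Dirichlet Laplacian onto $[0,\Lambda]$. The second inequality in (4.5) gives

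$$\int_0^T\chi|(I-\Pi)z'|^2dt\le(\mu\Lambda)^{-1}\|w\|V^{1/2}.$$

Testing (4.3) with $\chi\Pi z$, and using Lemma 2.1 and $\mu\le1$, gives

$$\int_0^T\chi|\Pi z'|^2dt\le(\Lambda\mathcal D)^{1/2}\|z\|+C(1+\Lambda)\|z\|^2+\|w\|\|z\|.$$

Add these estimates and use (4.5) and Young's inequality. For every $\Lambda>0$,

$$V\le C\big\{(\mu\Lambda)^{-2}\|w\|^2+(1+\Lambda)\|z\|^2+\|w\|\|z\|\big\}.\tag{4.6}$$

To prove (i), note that either $\beta\ge C_*R/2$ or $\mu\ge C_*R/2$. In the first case $RV\le2P^2/C_*$. In the second, (4.6) with $\Lambda=(R\mu^2)^{-1/3}$ gives

$$RV\le C\big\{(R/\mu)^{2/3}+\sqrt R\big\}P^2.$$

In both cases, for large $C_*$ and small $R_1$, (4.4) and (4.5) imply

$$J_T(v)-Tj_s\ge\tfrac12P^2-C\sqrt R\,P.$$

On the other hand, $J_T(u_T)\le J_T(u_s)=Tj_s+R^2|L_su_s|^2$. These two inequalities prove (i).

To prove (ii), take an eigenpair $(\lambda,\phi)$ from Lemma 4.1 with $\Lambda=3/(\gamma R)$. Let

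$$z(t)=\varepsilon\vartheta(t)\cos(\sqrt\lambda\,t)\,\phi,$$

where $\vartheta$ is smooth, vanishes near $0$, and equals $1$ for $t\ge1$. Define $w$ by (4.3). For $t\ge1$ the pair is periodic, and $w=-\mu\Delta z'+O(\varepsilon^2)$. By (4.3), the mean over a period of the expression in braces in (4.2) is $\frac14\varepsilon^2(b_s\nabla\phi,\nabla\phi)+O(\varepsilon^3)$. The mean running cost is therefore

$$j_s+\frac{\varepsilon^2}2\big\{1+\beta\lambda+R\mu^2\lambda|\Delta\phi|^2+R(b_s\nabla\phi,\nabla\phi)\big\}+O(\varepsilon^3).$$

Since $|\Delta\phi|\le C\lambda$, the coefficient of $\varepsilon^2/2$ is at most $-2+C(\beta/R+\mu^2/R^2)$. This is at most $-1$ when $c_*$ is small. Fixing a small $\varepsilon$, we obtain $\sigma_0>0$ such that

$$J_T(u_T)\le T(j_s-\sigma_0)\qquad\text{for large }T.$$

For small $R_1$, (4.4) and (4.5) also give $J_T(u_T)-Tj_s\ge-CR(1+V)$. Hence $\liminf V/T>0$ along optimal pairs. Finally, $\|w\|^2/T$ is bounded along these pairs. Taking $\Lambda$ large and independent of $T$ in (4.6), we conclude that $\liminf\|z\|^2/T>0$. ∎

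**Remark 4.1** The shape $y_s$ may be arbitrarily small, with constants depending on it. Viscosity and velocity observation enter the threshold only through $\mu+\beta$. For this problem, adding a viscosity $\mu$ to the model thus suppresses the optimal vibrations at the same scale as adding $\mu\|y'\|^2$ to the cost.
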